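# Pure Exploration via Frank-Wolfe at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration with fixed confidence in Gaussian linear bandits whose actions are accessible only through a linear maximization oracle. An optimal learner has to solve the max-min problem that defines the characteristic time. Its objective is non-smooth and has unbounded curvature, and known Frank-Wolfe guarantees for it converge no faster than $1/\sqrt t$. We show that these two difficulties cost only logarithmic factors. Consider any task in dimension $d$ whose confusing parameters form a union of $m$ convex sets. Our algorithm, Gaussian-corrected Frank-Wolfe (`GFW`), finds an allocation that is optimal up to a factor $1+\epsilon$ with $O\big(\frac d\epsilon\log\frac d\epsilon\log\frac{md}\epsilon\big)$ oracle calls. The bound involves no curvature, gap or conditioning constant, and does not depend on the number of actions. The same number of calls suffices for a $\delta$-PAC strategy whose sample complexity is asymptotically within $1+\epsilon$ of the lower bound. For $\epsilon\ge1/d$, $\Omega(d/\epsilon)$ calls are necessary.

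## 1 Introduction

In pure exploration, a learner samples a stochastic environment until she can answer a question about it, such as which arm is best or which arms exceed a threshold. The actions may be paths, matchings or policies, too numerous to list. She then reaches them only through an optimization routine, and calls to this routine become a second resource besides samples.

We consider the following model. The unknown parameter $\mu$ lies in $\Lambda\subset\mathbb R^d$ and determines an answer $i^\star(\mu)$ in a finite set. An action is a positive semidefinite $d\times d$ matrix $S$, and playing it reveals $S^{1/2}\mu$ plus standard Gaussian noise. The usual linear bandit arm $a$ corresponds to $S=aa^\top$. The action set $\mathcal A$ is compact, and its convex hull $\mathcal X$ contains a positive definite matrix. A strategy is $\delta$-PAC if, for every $\mu\in\Lambda$, it stops almost surely and errs with probability at most $\delta$. Its number of samples $\tau$ then satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau]/\log(1/\delta)\ge T^\star(\mu)$ [10, 8], where

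$$T^\star(\mu)^{-1}=\max_{V\in\mathcal X}F_\mu(V),\qquad F_\mu(V)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\tfrac12\|\lambda-\mu\|_V^2, \tag{1}$$

and $\mathrm{Alt}(\mu)=\{\lambda\in\Lambda:i^\star(\lambda)\ne i^\star(\mu)\}$.

The learner discovers actions through an *oracle*. Given a symmetric matrix $M$, it returns an element of $\arg\max_{S\in\mathcal A}\langle M,S\rangle$. This is the primitive of the Frank-Wolfe (FW) method. Wang, Tzeng and Proutiere [24] showed that a variant of FW solves problems such as (1) and yields asymptotically optimal sampling. Their variant handles the kinks of $F_\mu$ with a linear program over all arms. It handles the unbounded curvature with an extra assumption and forced exploration. We ask how many oracle calls (1) really requires.

**Contributions.** 1) We devise `GFW`, which solves (1) to relative accuracy $\epsilon$ with $\tilde O(d/\epsilon)$ calls. The only structural requirement is that the confusing parameters form a union of $m$ convex sets, and $m$ enters only through a logarithm (Theorem 1).
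2) We deduce a $\delta$-PAC strategy that makes $\tilde O(d/\epsilon)$ calls in total, whatever $\delta$, and is asymptotically optimal up to a factor $1+\epsilon$ (Theorem 2).
3) We show that $\Omega(d/\epsilon)$ calls are necessary for either goal when $\epsilon\geq 1/d$, already for a thresholding task with $m=d$ (Theorem 3).

The rate $d/\epsilon$ is the one Khachiyan [13] proved for D-optimal design, whose objective is smooth in the interior of its domain. Our results extend it, up to logarithms, to the non-smooth problems of pure exploration.

## 2 Related Work

Track-and-Stop [10] solves the lower bound problem in every round. Later algorithms take one step of an iterative method instead: mirror ascent [19], no-regret dynamics [7, 8], or FW [24]. Their guarantees on the optimization error decay no faster than $1/\sqrt t$, with instance-dependent constants. Frank-Wolfe self-play [17] is shown to converge for linear best arm identification. For implicit action sets, [21] and [23] apply FW to a smoothed objective, which again leads to at least quadratic dependence on $1/\epsilon$.

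In convex optimization, FW needs order $1/\epsilon$ calls under bounded curvature [12], and order $1/\epsilon^2$ calls are necessary for general non-smooth objectives [15]. For a minimum of smooth functions, [22] obtains $1/\epsilon$ iterations, but each one optimizes a piecewise linear function over the feasible set. Unbounded curvature has been treated for log-determinants [13, 14] and other barriers [25], without kinks. Cutting-plane methods [16] need order $d^2$ calls, up to logarithms, on the space of information matrices. Spectral sparsification [4, 1] reduces a *given* design to $O(d/\epsilon^2)$ actions. We know of no earlier oracle bound that is nearly linear in both $d$ and $1/\epsilon$, even for the minimax designs of [20, 9].

Our proof draws on several known ideas. Averaging optimizers over a Gaussian perturbation is the Steiner point technique for nested convex bodies [6]. In a fixed Euclidean geometry, rates near $1/t$ against finitely many linear functions are known in discrepancy theory [3] and in non-smooth optimization over the $\ell_1$ ball [18]. In (1), both the geometry and the relevant linear functions depend on the unknown optimum, and this is the main difficulty. We also use target points as in response-based approachability [5], re-optimization of past weights [11], and the potential arguments of online least squares [2].

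## 3 Preliminaries

### 3.1 Assumption and properties of the lower bound optimization problem

Let $\Lambda_i=\{\mu\in\Lambda:i^\star(\mu)=i\}$, and suppose that at least two of these sets are non-empty. We use the first assumption of [24], stated with closures, and none of their others.

**Assumption 1.** *Each $\Lambda_i$ is open, and the closure of $\Lambda\setminus\Lambda_i$ is a union of at most $m$ convex sets.*

We solve a slightly more general problem than (1). For $u\in\mathbb R^{d\times k}$, write $\|u\|_V^2=\mathrm{tr}(u^\top Vu)$. Norms without a subscript, and all inner products, are Frobenius. Given non-empty convex sets $\mathcal C_1,\dots,\mathcal C_m\subset\mathbb R^{d\times k}$, define for $V\succeq0$

$$f_j(V)=\inf_{u\in\mathcal C_j}\|u\|_V^2,\qquad F(V)=\min_{1\le j\le m}f_j(V),\qquad F^\star=\max_{V\in\mathcal X}F(V). \tag{2}$$

We assume $F^\star>0$. Under Assumption 1, $F_\mu$ has this form with $k=1$: translate the convex sets by $-\mu$ and divide them by $\sqrt2$.

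*Example 1. Best arm identification.* Suppose we want the best of the items $x_1,\dots,x_{m+1}\in\mathbb R^d$, and that under $\mu$ it is $x_{m+1}$. The sets $\mathcal C_j$ are half-spaces, and for $V\succ0$,
$$f_j(V)=\frac{\langle x_{m+1}-x_j,\mu\rangle^2}{2\|x_{m+1}-x_j\|^2_{V^{-1}}}.$$
Problem (2) is then the design problem of [20, 9]. $\square$

**Proposition 1.** *$F$ is concave, upper semicontinuous, non-decreasing and positively homogeneous. If $R\succeq0$ and $f_j(R)>0$, there is $z_j(R)\in\mathbb R^{d\times k}$ with $\|z_j(R)\|=1$ such that*
$$\langle z_j(R),R^{1/2}u\rangle\ge\sqrt{f_j(R)}\qquad\text{for all }u\in\mathcal C_j .$$

### 3.2 A covering design

The algorithm starts from a crude design, built as in [13, 14].

**Proposition 2.** *With $n+1$ oracle calls, where $n=O(d\log 2d)$, one can find $n$ actions whose sum $W$ is positive definite and satisfies $V\preceq W$ for all $V\in\mathcal X$.*

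Both propositions are proved in Appendix A.

## 4 The GFW Algorithm and its Complexity

Fix $\epsilon\in(0,1/20]$ and set

$$L=\log\Big(1+\frac n\epsilon\Big),\quad \nu=\frac{\epsilon}{dL},\quad \theta=\frac{\epsilon}{\log 3m},\quad \sigma=\sqrt{\epsilon\theta},\quad \gamma=\frac{\epsilon}{250\log(750m/\nu)}. \tag{3}$$

In round $t$, `GFW` sends a matrix $M_t$ to the oracle, receives an action $S_t$, and gives it a base weight $\alpha_t$. It stops when $s_t=\alpha_1+\dots+\alpha_t$ reaches $1$.

### 4.1 Adapting Frank-Wolfe to the function $F$

**(i) Unbounded curvature.** We never expand $F$ around an iterate. Instead, we pair each action with a *witness*

$$R_t\in\arg\max\{F(R):\ 0\preceq R\preceq W,\ \langle M_t,R\rangle\le\langle M_t,S_t\rangle\}. \tag{4}$$

Every element of $\mathcal X$ is feasible in (4), so $F(R_t)\ge F^\star$. The witness need not lie in $\mathcal X$. Our goal is to make a weighted sum of the actions almost as good as the same sum of the witnesses. Let $U_0=A_0=\frac\epsilon nW$ and

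$$U_t=U_{t-1}+\alpha_tR_t,\qquad A_t=A_{t-1}+\alpha_t\big(S_t-\tfrac9{10}R_t\big), \tag{5}$$

where the step is small relative to both matrices:

$$\alpha_t=\min\Big\{1-s_{t-1},\ \frac{\gamma}{\langle A_{t-1}^{-1}+U_{t-1}^{-1},\,S_t+R_t\rangle}\Big\}. \tag{6}$$

**(ii) Unknown most confusing parameters.** Let $z_{j,t}=z_j(R_t)$ for $j\ge1$, and add a dummy index $j=0$ with $z_{0,t}=0$. We predict the direction of the most confusing parameter in $\mathcal C_j$ by ridge regression:

$$\bar u_{j,t}=U_t^{-1}\sum_{i\le t}\alpha_iR_i^{1/2}z_{j,i}.$$

For weights $w\in\Omega_t=\prod_{i\le t}[\alpha_i,\frac98\alpha_i]$, we compare actions and witnesses through

$$\begin{aligned}\ell_{j,i}(u)&=(1+\epsilon)\|u\|_{S_i}^2-(1-\epsilon)\|u\|_{R_i}^2+\tfrac15\|u-\bar u_{j,i-1}\|_{R_i}^2,\\ h_{j,t}(w)&=\min_{\|u\|_{U_t}\le2}\Big\{\|u\|_{U_0}^2+\sum_{i\le t}w_i\,\ell_{j,i}(u)\Big\}.\end{aligned} \tag{7}$$

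The last term of $\ell_{j,i}$ makes the comparison lenient far from the prediction. The convexity of $\mathcal C_j$ will pay for it.

**(iii) Non-smoothness.** For $y\in\mathbb R^{m+1}$, let $\mathrm{smin}(y)=-\theta\log\sum_{j=0}^me^{-y_j/\theta}$. Write $h_t=(h_{0,t},\dots,h_{m,t})$ and

$$\Psi_t(y)=\max_{w\in\Omega_t}\mathrm{smin}\big(h_t(w)+y\big).$$

Let $w_t(y)$ be the maximizer of least norm, a Borel function of $y$. At this maximizer, let $p(y)$ be the gradient of $\mathrm{smin}$, which is a probability vector, and let $u_j=u_j(y)$ be the minimizer in (7). Define

$$N_t(y)=\sum_{j=0}^mp_j(y)\Big[u_ju_j^\top-\tfrac1{20}(u_j-\bar u_{j,t})(u_j-\bar u_{j,t})^\top\Big].$$

We average over the Gaussian vector $\xi_t\in\mathbb R^{m+1}$ with coordinates

$$\xi_{j,t}=\sigma\sum_{i,l\le t}\sqrt{\alpha_i\alpha_l}\ \mathrm{tr}\big(z_{j,i}^\top G_{il}z_{j,l}\big), \tag{8}$$

where the $d\times d$ matrices $G_{il}$ have independent standard Gaussian entries. The next query is

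$$M_{t+1}=\tfrac{17}{16}\,\mathbb E[N_t(\xi_t)]+\nu\big(\tfrac{19}{20}A_t^{-1}-\tfrac12U_t^{-1}\big). \tag{9}$$

The weights are re-optimized for each value of the perturbation, which ordinary randomized smoothing does not do.

### 4.2 Algorithm

---

**Algorithm 1:** `GFW`

**Input:** the sets $\mathcal C_1,\dots,\mathcal C_m$ and the accuracy $\epsilon$.
**Initialization:** compute $W$ by Proposition 2. Set $t\leftarrow0$ and $s_0\leftarrow0$.
**While** $s_t<1$:

1. Set $t\leftarrow t+1$ and compute $M_t$ by (9).
2. Call the oracle on $M_t$ to get $S_t$.
3. Compute $R_t$ by (4) and $\alpha_t$ by (6). Update $s_t$, $U_t$, $A_t$ and the $\bar u_{j,t}$.

**Output:** with $T$ the last round and $\bar w=\mathbb E[w_T(\xi_T)]$, the allocation
$$\hat V=\frac{2U_0+(1+\epsilon)\sum_{t\le T}\bar w_tS_t}{2\epsilon+(1+\epsilon)\sum_{t\le T}\bar w_t}.$$

---

The output is a convex combination of actions returned by the oracle. The algorithm is deterministic, since the Gaussian variables appear only inside expectations. Apart from the oracle call, a round consists of convex programs and a Gaussian integral of a bounded function, none of which involves $\mathcal A$. We treat these operations as exact and count only oracle calls.

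### 4.3 Oracle and sample complexity

**Theorem 1.** *For every problem of the form (2) and every $\epsilon\in(0,1/20]$, `GFW` returns $\hat V\in\mathcal X$ with $F(\hat V)\ge(1-8\epsilon)F^\star$. Its number of oracle calls is at most*
$$n+3+\frac{175\,dL}{\gamma}=O\Big(\frac d\epsilon\,\log\frac d\epsilon\,\log\frac{md}\epsilon\Big),$$
*where the implied constant is universal.*

The proof is in Appendix B. It has three steps.

1. Along the predictions $\bar u_{j,t}$, adding an action has the same effect as a small translation of the matrices $G_{il}$. The remaining effect is absorbed by the extra terms in (7).
2. The translation barely changes the Gaussian measure. The freedom to choose the new weight in $[\alpha_t,\frac98\alpha_t]$ compensates for this change, so kinks cause almost no loss.
3. A potential combining $\mathbb E[\Psi_t(\xi_t)]$ with two log-determinants therefore grows steadily. This bounds $T$ and shows that $h_{j,T}(\bar w)\ge-4\epsilon$ for all $j$. A regression inequality turns this into a bound on $F(\hat V)$.

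A single run of `GFW` is enough for learning, as shown in Appendix C.

**Theorem 2.** *Under Assumption 1, for every $\epsilon\in(0,1/20]$ there is a family of $\delta$-PAC strategies, $\delta\in(0,1)$, that never make more oracle calls than the bound of Theorem 1 and satisfy*
$$\forall\mu\in\Lambda,\qquad\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\le\frac{T^\star(\mu)}{1-8\epsilon}.$$

## 5 Examples and a Lower Bound for Linear Bandits

### 5.1 Examples

For best arm identification, top-$r$ identification and thresholding among $K$ items, we have $m\le K^2$. The number of calls is thus logarithmic in $K$.

In combinatorial semi-bandits with linear features $\phi_e$, an action is a set $E$ with $S=\sum_{e\in E}\phi_e\phi_e^\top$. One oracle call is one maximum-weight computation with weights $\phi_e^\top M\phi_e$. In a finite-horizon MDP with known dynamics, let $\mathcal A$ be the set of expected feature covariances of policies. Theorem 1 then bounds the number of planning calls needed for designs such as those of [23].

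Taking $k>1$ covers classical design criteria. The half-space $\{u:\langle B,u\rangle\ge1\}$ gives $1/\mathrm{tr}(B^\top V^{-1}B)$. The lower triangular matrices with positive diagonal and determinant at least $1$ give $d\det(V)^{1/d}$. Hence Theorem 1 applies to the maximin combination of any $m$ criteria of type A, L or D.

### 5.2 Thresholding in linear bandits

Take the arms $e_i+e_l$ for $1\le i<l\le d$. Let $\Lambda$ be the set of vectors with no zero coordinate, let the answer be the vector of signs, and let $\mu=(1,\dots,1)$. Assumption 1 holds with $m=d$.

**Theorem 3.** *Let $1/d\le\epsilon\le1/20$, and let $\kappa$ be a positive integer with $\kappa<d/(72\epsilon)$. In this problem:*

*(i) every $V\in\mathcal X$ supported on at most $\kappa$ arms has $F_\mu(V)<T^\star(\mu)^{-1}/(1+\epsilon)$;*

*(ii) every family of $\delta$-PAC strategies that always play at most $\kappa$ distinct arms has $\liminf_{\delta\to0}\mathbb E_\mu[\tau]/\log(1/\delta)>(1+\epsilon)T^\star(\mu)$.*

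The proof is in Appendix D. Each call reveals one arm, so Theorems 1 and 2 are optimal up to logarithmic factors in this range of $\epsilon$, even against randomized algorithms.

## 6 Conclusion

For $\epsilon\ge1/d$ and polynomially many convex sets of confusing parameters, near-optimal linear pure exploration takes $\tilde\Theta(d/\epsilon)$ oracle calls in the worst case. Neither a curvature assumption nor an oracle stronger than that of FW is needed.

Several questions remain open. We have not determined the exact logarithmic factors. Our constants are large and our rounds are expensive, so a practical method with the same rate would be valuable. Finally, the proof uses the quadratic form of the Gaussian divergence and does not cover generalized linear models.

# A Proofs of the Preliminary Results

**Proposition 1.** $F$ is an infimum of non-decreasing linear functions, which gives the first claim. Let $y$ be the point of least norm in the closure of the convex set $R^{1/2}\mathcal C_j$. Then $\|y\|^2=f_j(R)$, and $\langle y,R^{1/2}u\rangle\ge\|y\|^2$ for all $u\in\mathcal C_j$. Take $z_j(R)=y/\|y\|$. $\square$

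**Proposition 2.** For $i=1,\dots,d$, choose $v_i\ne0$ orthogonal to $a_1,\dots,a_{i-1}$. Call the oracle on $v_iv_i^\top$ to get $S^i$, and set $a_i=S^iv_i/\|v_i\|_{S^i}$. The denominator is positive because $\mathcal X$ contains a positive definite matrix. By Cauchy-Schwarz, $a_ia_i^\top\preceq S^i$.

Let $v$ and $a$ be the matrices with these columns. Then $v^\top a$ is triangular with diagonal entries $\|v_i\|_{S^i}>0$. For $V\in\mathcal X$, Hadamard's inequality gives
$$\det(v^\top Vv)\le\prod_i\|v_i\|_V^2\le\prod_i\|v_i\|_{S^i}^2=\det(v^\top a)^2.$$
Thus $\det V\le\det(aa^\top)\le\det W_0$, where $W_0=\sum_{i\le d}S^i$.

Start from $W=W_0$ and call the oracle on $W^{-1}$. If the answer $S$ has $\langle W^{-1},S\rangle>1$, add it to $W$ and repeat. Each addition at least doubles $\det W$. When $W$ has $n$ terms, $W/n\in\mathcal X$, so $2^{n-d}\le n^d$ and $n=O(d\log2d)$. On exit, every $V\in\mathcal X$ has $\langle W^{-1},V\rangle\le1$, hence $V\preceq W$. $\square$

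# B Convergence of GFW: Proof of Theorem 1

When analyzing round $t$, we write $A,U,\bar u_j$ for the quantities with index $t-1$, and $\alpha,S,R$ for those with index $t$. We set $D=S-R$ and $H=S+R$. By (3), $\gamma\le\theta/250\le\epsilon/250$.

### B.1 Basic properties

**(a)** If $A\succ0$, then (6) gives $\alpha H\preceq\gamma A$ and $\alpha H\preceq\gamma U$. Hence $A_t\succeq(1-\gamma)A$, and by induction every $A_t$ is positive definite.

**(b)** For $w\in\Omega_t$, the quadratic part of the objective in (7) is
$$U_0+\sum_{i\le t}w_i\big((1+\epsilon)S_i-(\tfrac45-\epsilon)R_i\big)\succeq A_t .$$
So the minimizer in (7) is unique. Moreover $h_{0,t}=0$ and $\xi_{0,t}=0$, which gives $\Psi_t(\xi_t)\le0$.

**(c)** Let $J$ be the block row $(\sqrt{\alpha_i}R_i^{1/2})_{i<t}$, and let $\phi_j$ be the block column $(\sqrt{\alpha_i}z_{j,i})_{i<t}$. With $G=(G_{il})_{i,l<t}$, we have
$$\bar u_j=U^{-1}J\phi_j,\qquad \xi_{j,t-1}=\sigma\,\mathrm{tr}(\phi_j^\top G\phi_j).$$
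Since $JJ^\top\preceq U$, the matrix $U^{-1/2}J$ has operator norm at most $1$. Since $\|\phi_j\|^2\le s_{t-1}\le1$, it follows that $\|\bar u_j\|_U\le1$.

**(d)** Each $h_{j,t}$ is concave, and $\mathrm{smin}$ is concave and non-decreasing. Hence $\Psi_t$ is concave. The smooth function $y'\mapsto\mathrm{smin}(h_t(w_t(y))+y')$ lies below $\Psi_t$ and touches it at $y$. So every supergradient of $\Psi_t$ at $y$ equals $p(y)$, and
$$\Psi_t(y')\le\Psi_t(y)+\langle p(y),y'-y\rangle. \tag{10}$$

### B.2 The effect of one action

Define $q\in\mathbb R^{m+1}$ by $q_j=\langle D,\bar u_j\bar u_j^\top\rangle$, and let $Y(y)=\langle D,N_{t-1}(y)\rangle$.

**Lemma 1.** *For all $y$, $|Y(y)|\le5\gamma/\alpha$. For all $y$ and all $\omega\in[\alpha,\frac98\alpha]$,*
$$\Psi_t(y)\ge\Psi_{t-1}(y)+\omega\,Y(y+\omega q).$$

*Proof.* Fix $y$. Let $w=w_{t-1}(y)$, let $p$ and $u_j$ be the associated probability vector and minimizers, and put $x_j=u_j-\bar u_j$. By (a) and (c),
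$$\|u_j\|_H\le2\sqrt{\gamma/\alpha},\qquad \|u_j\pm\bar u_j\|_H\le3\sqrt{\gamma/\alpha}. \tag{11}$$
This gives $|Y(y)|\le(4+\frac9{20})\gamma/\alpha$.

*Step 1: one index $j$.* Let $\|u\|_{U_t}\le2$ and $v=u-u_j$. Since $U_t\succeq U$, the point $u$ is also feasible in (7) at time $t-1$. By (b) and first-order optimality, its objective value there is at least $h_{j,t-1}(w)+\|v\|_A^2$. Young's inequality gives
$$\begin{aligned}(1+\epsilon)\|u\|_S^2&\ge\|u_j\|_S^2-(1+\epsilon^{-1})\|v\|_S^2,\\ (1-\epsilon)\|u\|_R^2&\le\|u_j\|_R^2+\epsilon^{-1}\|v\|_R^2,\\ \|u-\bar u_j\|_R^2&\ge\tfrac12\|x_j\|_R^2-\|v\|_R^2 .\end{aligned}$$
Therefore $\ell_{j,t}(u)\ge\langle D,u_ju_j^\top\rangle+\frac1{10}\|x_j\|_R^2-\frac2\epsilon\|v\|_H^2$. By (a), $\frac{2\omega}\epsilon\|v\|_H^2\le\frac{9\gamma}{4\epsilon}\|v\|_A^2\le\|v\|_A^2$. We obtain
$$h_{j,t}(w,\omega)-\omega q_j\ge h_{j,t-1}(w)+e_j,\qquad e_j:=\omega\Big(\langle D,u_ju_j^\top\rangle-q_j+\tfrac1{10}\|x_j\|_R^2\Big). \tag{12}$$

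*Step 2: the soft minimum.* We have $\langle D,u_ju_j^\top\rangle-q_j=\mathrm{tr}\big(x_j^\top D(u_j+\bar u_j)\big)$, whose absolute value is at most $\|x_j\|_H\|u_j+\bar u_j\|_H$. By (11), $|e_j|\le3.3\,\omega\sqrt{\gamma/\alpha}\,\|x_j\|_H$. Hence
$$|e_j|\le12\gamma\le\theta,\qquad e_j^2\le12.5\,\gamma\omega\|x_j\|_H^2\le\tfrac{\theta\omega}{20}\|x_j\|_H^2 .$$
Use (12), then $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\log(1+x)\le x$:
$$\Psi_t(y-\omega q)-\Psi_{t-1}(y)\ge-\theta\log\sum_jp_je^{-e_j/\theta}\ge\sum_jp_j\Big(e_j-\frac{e_j^2}\theta\Big).$$
Since $\frac1{10}R-\frac1{20}H=-\frac1{20}D$, the right-hand side is at least $\omega Y(y)-\omega\langle p,q\rangle$.

*Step 3.* By (10), $\Psi_{t-1}(y)-\omega\langle p,q\rangle\ge\Psi_{t-1}(y-\omega q)$. Thus $\Psi_t(y-\omega q)\ge\Psi_{t-1}(y-\omega q)+\omega Y(y)$. Replace $y$ by $y+\omega q$. $\square$

### B.3 Averaging over the perturbation

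The next lemma requires no continuity of $Z$. This is why kinks are harmless.

**Lemma 2.** *Let $g$ be a standard Gaussian vector, $Z$ a Borel function with $|Z|\le1$, and $b$ a vector with $\|b\|\le s\le1/32$. Then*
$$\mathbb E\max\Big\{Z(g+b),\ \tfrac98Z\big(g+\tfrac98b\big)\Big\}\ge\tfrac{17}{16}\,\mathbb E Z(g)-3e^{-1/(1024s^2)} .$$

*Proof.* For real numbers $x,x'$, we have $\max\{x,x'\}\ge x'_+-x_-$, where the subscripts denote positive and negative parts. Let $\rho_1$ and $\rho_2$ be the densities of $g+b$ and $g+\frac98b$ with respect to the law of $g$. The left-hand side is at least
$$\tfrac98\mathbb E[Z_+\rho_2]-\mathbb E[Z_-\rho_1]\ge\tfrac{17}{16}\mathbb EZ-\tfrac{17}{16}\mathbb P\big(\rho_2<\tfrac{17}{18}\big)-\mathbb E\big[\rho_1\mathbb 1\{\rho_1>\tfrac{17}{16}\}\big].$$
The last probability equals $\mathbb P(\langle\frac98b,g\rangle-\frac12\|\frac98b\|^2<-\log\frac{18}{17})$. The last expectation equals $\mathbb P(\langle b,g\rangle+\frac12\|b\|^2>\log\frac{17}{16})$. Each is at most the probability that a centered Gaussian variable of standard deviation $\frac98s$ exceeds $1/20$. This is at most $e^{-1/(1024s^2)}$. $\square$

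Let $\Phi_t=\mathbb E[\Psi_t(\xi_t)]$.

**Lemma 3.** $\ \Phi_t-\Phi_{t-1}\ge\frac{17}{16}\alpha\langle\mathbb E[N_{t-1}(\xi_{t-1})],D\rangle-\frac{\nu\gamma}{50}-\frac\epsilon2(s_t^2-s_{t-1}^2)$.

*Proof.* By (8), $\zeta=\xi_t-\xi_{t-1}$ is a centered Gaussian vector independent of $\xi_{t-1}$. Its coordinates have variance at most $\sigma^2(s_t^2-s_{t-1}^2)$. Keeping the weights $w_t(y)$ fixed and applying Jensen's inequality, we get for every $y$
$$\mathbb E\Psi_t(y+\zeta)\ge\Psi_t(y)-\theta\log\max_j\mathbb Ee^{-\zeta_j/\theta}\ge\Psi_t(y)-\tfrac\epsilon2(s_t^2-s_{t-1}^2).$$

It remains to bound $\mathbb E\Psi_t(\xi_{t-1})-\Phi_{t-1}$. Let $b=\frac\alpha\sigma J^\top U^{-1}DU^{-1}J$. By (c), replacing $G$ by $G+b$ turns $\xi_{t-1}$ into $\xi_{t-1}+\alpha q$. Also by (c),
$$\|b\|\le\frac\alpha\sigma\|U^{-1/2}DU^{-1/2}\|\le\frac\alpha\sigma\langle U^{-1},H\rangle\le\frac\gamma\sigma\le s:=\frac1{250\sqrt{\log(750m/\nu)}} .$$
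Lemma 1, with $\omega=\alpha$ and with $\omega=\frac98\alpha$, gives
$$\mathbb E\Psi_t(\xi_{t-1})-\Phi_{t-1}\ge\alpha\,\mathbb E\max\Big\{Y(\xi_{t-1}+\alpha q),\ \tfrac98Y\big(\xi_{t-1}+\tfrac98\alpha q\big)\Big\}.$$
Apply Lemma 2 to $Z=\frac{\alpha}{5\gamma}Y(\xi_{t-1})$, viewed as a function of $G$. The error term is at most $15\gamma e^{-1/(1024s^2)}\le15\gamma\nu/750=\nu\gamma/50$. $\square$

### B.4 The number of rounds

Let $B_t=\log\det(A_tU_0^{-1})+\log\det(U_tU_0^{-1})$. Since $A_t,U_t\preceq U_0+W=(1+n/\epsilon)U_0$, we have $\nu B_t\le2\nu dL=2\epsilon$.

Put $c_t=\alpha\langle A^{-1}+U^{-1},H\rangle$. By (6), $c_t\le\gamma$, with equality in every round except possibly the last. A symmetric matrix $X$ with $\|X\|\le\frac12$ satisfies $\log\det(I+X)\ge\mathrm{tr}X-\|X\|^2$. We apply this to the two updates in (5), using
$$S-\tfrac9{10}R=\tfrac{19}{20}D+\tfrac1{20}H,\qquad R=-\tfrac12D+\tfrac12H.$$
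The two normalized increments have norms at most $\alpha\langle A^{-1},H\rangle$ and $\alpha\langle U^{-1},H\rangle$. Hence
$$B_t-B_{t-1}\ge\alpha\big\langle\tfrac{19}{20}A^{-1}-\tfrac12U^{-1},D\big\rangle+\frac{c_t}{20}-c_t^2,$$
and $c_t/20-c_t^2\ge c_t/25$.

Add $\nu$ times this inequality to Lemma 3. By (9), the terms linear in $D$ sum to $\alpha\langle M_t,S_t-R_t\rangle$, which is non-negative by (4). We have $B_0=0$ and $\Phi_0=-\theta\log(m+1)\ge-\epsilon$. Summing over rounds gives, for every round $t\ge1$ that is reached,
$$\Phi_t+\nu B_t\ge-\tfrac32\epsilon+(t-2)\frac{\nu\gamma}{50}. \tag{13}$$

Since $\Phi_t\le0$ by (b), (13) forces $t\le2+175\epsilon/(\nu\gamma)=2+175dL/\gamma$. With Proposition 2, this proves the bound on oracle calls.

Inequality (13) also gives $\Phi_T\ge-4\epsilon$. The function $h_{j,T}$ is concave, $\xi_T$ is centered, and $\mathrm{smin}$ is at most each coordinate of its argument. Therefore, for every $j$,
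$$h_{j,T}(\bar w)\ge\mathbb E\big[h_{j,T}(w_T(\xi_T))+\xi_{j,T}\big]\ge\Phi_T\ge-4\epsilon. \tag{14}$$

### B.5 The value of the output

Fix $j\ge1$ and drop it from the notation $z_{j,t}$, $\bar u_{j,t}$. Let
$$Q_t(u)=\|u\|_{U_0}^2+\sum_{i\le t}\alpha_i\|R_i^{1/2}u-z_i\|^2 .$$

**Lemma 4.** *For every $u$, $\ \sum_{t\le T}\alpha_t\|u-\bar u_{t-1}\|_{R_t}^2\le2(2+\gamma)\,Q_T(u)$.*

*Proof.* We have $Q_{t-1}(u)=\min Q_{t-1}+\|u-\bar u_{t-1}\|^2_{U_{t-1}}$. Since $\alpha_tR_t\preceq\gamma U_{t-1}$, the triangle and Cauchy-Schwarz inequalities give, for every $u$,
$$\alpha_t\|R_t^{1/2}\bar u_{t-1}-z_t\|^2\le(1+\gamma)\Big(\alpha_t\|R_t^{1/2}u-z_t\|^2+\|u-\bar u_{t-1}\|^2_{U_{t-1}}\Big).$$
The right-hand side equals $(1+\gamma)(Q_t(u)-\min Q_{t-1})$. Minimizing over $u$ and summing over $t$ gives
$$\sum_{t\le T}\alpha_t\|R_t^{1/2}\bar u_{t-1}-z_t\|^2\le(1+\gamma)\min Q_T.$$
Conclude with $\|u-\bar u_{t-1}\|_{R_t}^2\le2\|R_t^{1/2}u-z_t\|^2+2\|R_t^{1/2}\bar u_{t-1}-z_t\|^2$. $\square$

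Let $u\in\mathcal C_j/\sqrt{F^\star}$. Let $\tilde V=2U_0+(1+\epsilon)\sum_t\bar w_tS_t$ and $\bar s=\sum_t\bar w_t\in[1,\frac98]$. We claim that $\|u\|_{\tilde V}^2\ge(1-5\epsilon)\bar s$.

*Case $\|u\|_{U_T}>2$.* Since $A_T\succ0$, we have $\tilde V\succeq2U_0+\sum_t\alpha_tS_t\succeq\frac9{10}U_T$. So $\|u\|^2_{\tilde V}\ge3.6\ge\bar s$.

*Case $\|u\|_{U_T}\le2$.* Since $f_j(R_t)\ge F^\star$, Proposition 1 gives $\langle z_t,R_t^{1/2}u\rangle\ge1$. Equivalently, $\|u\|_{R_t}^2\ge1+\|R_t^{1/2}u-z_t\|^2$. As $\bar w_t\ge\alpha_t$,
$$\sum_t\bar w_t\|u\|_{R_t}^2\ge\bar s+Q_T(u)-\|u\|_{U_0}^2 .$$
As $\bar w_t\le\frac98\alpha_t$, Lemma 4 gives
$$\tfrac15\sum_t\bar w_t\|u-\bar u_{t-1}\|_{R_t}^2\le\tfrac9{20}(2+\gamma)\,Q_T(u)\le(1-\epsilon)\,Q_T(u).$$
Evaluate the objective of (7) at $u$, and insert these two bounds. The terms in $Q_T(u)$ cancel, and (14) leaves
$$-4\epsilon\le\|u\|_{\tilde V}^2-(1-\epsilon)\bar s .$$
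This proves the claim.

The claim holds for all $j$ and $u$, so $F(\tilde V)\ge(1-5\epsilon)\bar sF^\star$. The denominator in the definition of $\hat V$ is at most $(1+3\epsilon)\bar s$. Hence $F(\hat V)\ge\frac{1-5\epsilon}{1+3\epsilon}F^\star\ge(1-8\epsilon)F^\star$. $\square$

# C Sample Complexity: Proof of Theorem 2

**Strategy.** Compute $W$, and play each of its $n$ actions $n_\delta=\lceil\sqrt{\log(1/\delta)}\rceil$ times. Let $\tilde\mu$ be the least-squares estimate. If $\tilde\mu\in\Lambda$, let $V$ be the output of `GFW` on $F_{\tilde\mu}$, reusing $W$. Otherwise, let $V=W/n$. In both cases $V\succeq\frac\epsilon nW$. No further oracle call is made.Write $V=\sum_a\omega_aS_a$ as a convex combination of known actions. At stage $t=1,2,\dots$, bring the number of fresh samples of each $S_a$ to $\lceil t\omega_a\rceil$. Let $V_t\succeq tV$ and $\hat\mu_t$ be the information matrix and least-squares estimate of the fresh samples. Stop and answer $i$ as soon as some $i$ satisfies
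$$\inf_{\lambda\in\Lambda\setminus\Lambda_i}\|\hat\mu_t-\lambda\|_{V_t}>b_t:=\sqrt d+\sqrt{2\log(2t^2/\delta)} .$$

**Correctness.** Given $V$, the variable $\|\hat\mu_t-\mu\|_{V_t}$ is distributed as the norm $\chi$ of a standard Gaussian vector in $\mathbb R^d$. An error at stage $t$ requires it to exceed $b_t$. By Gaussian concentration, this has probability at most $\delta/(2t^2)$. These probabilities sum to less than $\delta$.

**Number of samples.** If the strategy does not stop at stage $t$, the triangle inequality gives $\|\hat\mu_t-\mu\|_{V_t}\ge\sqrt{2tF_\mu(V)}-b_t$. Given $V$, the expected number of stages is therefore at most $\Theta_\delta(F_\mu(V))$, where
$$\Theta_\delta(x)=1+\sum_{t\ge1}\mathbb P\big(\chi\ge\sqrt{2tx}-b_t\big).$$
This function is finite and non-increasing on $(0,\infty)$.

Fix $x,\eta>0$. There is $c>0$ such that, for small $\delta$ and all $t\ge(1+\eta)\log(1/\delta)/x$, we have $\sqrt{2tx}-b_t\ge c\sqrt t$. The sum over these $t$ is bounded. Hence $\limsup_{\delta\to0}\Theta_\delta(x)/\log(1/\delta)\le1/x$.

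Write $F^\star=T^\star(\mu)^{-1}$. Since $W$ dominates $\mathcal X$, we always have $F_\mu(V)\ge\epsilon F^\star/n$. In particular, the strategy stops almost surely.

As $\delta\to0$, $\tilde\mu\to\mu$ in probability. Since $\Lambda_{i^\star(\mu)}$ is open, it contains $\tilde\mu$ with probability tending to $1$. On that event,
$$\sup_{V'\in\mathcal X}\Big|\sqrt{F_{\tilde\mu}(V')}-\sqrt{F_\mu(V')}\Big|\le\|\tilde\mu-\mu\|_W .$$
By Theorem 1, $\mathbb P_\mu(F_\mu(V)<x)\to0$ for every $0<x<(1-8\epsilon)F^\star$. Finally,
$$\mathbb E_\mu[\tau]\le nn_\delta+O(1)+\Theta_\delta(x)+\mathbb P_\mu(F_\mu(V)<x)\,\Theta_\delta(\epsilon F^\star/n),$$
where the term $O(1)$ comes from rounding and does not depend on $\delta$. Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $x$ increase to $(1-8\epsilon)F^\star$. $\square$

# D Lower Bound: Proof of Theorem 3

**(i)** If $V$ is singular, then $F_\mu(V)=0$. Otherwise, put $X=\frac d2V$ and $v=\max_j(X^{-1})_{jj}$, so that $F_\mu(V)=1/(dv)$. The matrix $X$ has non-negative entries. Its diagonal entries $x_i$ satisfy $x_i=\sum_{l\ne i}X_{il}$ and $\sum_ix_i=d$.

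The uniform allocation has $v=1+1/(2d-4)$. Suppose that $V$ uses at most $\kappa$ arms and that $F_\mu(V)\ge T^\star(\mu)^{-1}/(1+\epsilon)$. Since $d\ge1/\epsilon\ge20$,
$$v\le(1+\epsilon)\Big(1+\frac1{2d-4}\Big)\le1+2\epsilon\le\frac{11}{10}.$$
Hence $x_i\ge1/v\ge\frac{10}{11}$ for all $i$. If $x_i>2$, then $x_i\le\frac{11}6(x_i-\frac{10}{11})$, so these large $x_i$ sum to at most $d/6$. Since $\sum_{i<l}X_{il}=d/2$, the pairs with $x_i,x_l\le2$ carry weight at least $d/3$.

Let $P$ have zero diagonal and off-diagonal entries $P_{il}=X_{il}/\sqrt{x_ix_l}$. Then $\sum_{i<l}P_{il}\ge d/6$, and at most $\kappa$ of these entries are non-zero. By Cauchy-Schwarz, $\|P\|^2\ge d^2/(18\kappa)$.

The matrix $P$ is similar to a stochastic matrix, and $I+P\succ0$. So its spectrum lies in $(-1,1]$, where $\frac1{1+r}\ge1-r+\frac{r^2}2$. Therefore
$$dv\ge\sum_ix_i(X^{-1})_{ii}=\mathrm{tr}\,(I+P)^{-1}\ge d+\frac{d^2}{36\kappa}.$$
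With $v\le1+2\epsilon$, this gives $\kappa\ge d/(72\epsilon)$, a contradiction.

**(ii)** The allocations using at most $\kappa$ arms form a compact set $\mathcal X_\kappa$. By (i) and upper semicontinuity, we can choose $\varphi$ with
$$\max_{\mathcal X_\kappa}F_\mu<\varphi<T^\star(\mu)^{-1}/(1+\epsilon).$$
By compactness, there are $\lambda^1,\dots,\lambda^r\in\mathrm{Alt}(\mu)$ such that $\min_i\frac12\|\mu-\lambda^i\|_V^2<\varphi$ for all $V\in\mathcal X_\kappa$.

Fix $\eta\in(0,\frac12)$ and let $t_\delta=(1-2\eta)\log(1/\delta)/\varphi$. Let $\mathcal L_i(t)$ be the log-likelihood ratio of $\mu$ against $\lambda^i$ after $t$ samples. Under $\mu$, it is the sum of $\frac12\|\mu-\lambda^i\|^2_S$ over the actions $S$ played, plus a martingale whose increments have bounded variance. By Doob's inequality, with probability tending to $1$, all $r$ martingales stay below $\eta\log(1/\delta)$ up to time $t_\delta$. On this event, $\tau\le t_\delta$ implies $\mathcal L_i(\tau)\le(1-\eta)\log(1/\delta)$ for some $i$.

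For each $i$, a change of measure and the $\delta$-PAC property under $\lambda^i$ give
$$\mathbb P_\mu\Big(\tau\le t_\delta,\ \text{the answer is }i^\star(\mu),\ \mathcal L_i(\tau)\le(1-\eta)\log\tfrac1\delta\Big)\le\delta^{-(1-\eta)}\,\delta=\delta^\eta .$$
Under $\mu$, the answer is $i^\star(\mu)$ with probability at least $1-\delta$. Thus $\mathbb P_\mu(\tau\le t_\delta)\to0$. Letting $\eta\to0$ gives
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\ge\frac1\varphi>(1+\epsilon)\,T^\star(\mu).\qquad\square$$
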